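# Learning Exception-Tolerant Abduction in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the running time of abduction from random examples, in the model of Juba (2016). The known algorithms for $k$-DNF explanations evaluate all $N=\Theta(n^k)$ terms on at least $N$ examples. We ask how much of this quadratic table must be examined, and find that the answer depends on the rate $\eta$ of *exceptions* to the best explanation.

For every $\eta\le N^{-1/3-o(1)}$, an explanation can be learned and evaluated in time $N^{o(1)}(N+\eta^2N^2)$. We also prove that $\Omega(\eta N^{3/2})$ evaluations of terms are necessary. This bound holds for all algorithms when $k=1$, and in general for algorithms that treat terms as black boxes. For these algorithms, $N^{-1/2}$ is thus the threshold for abduction in nearly linear time. Our explanations are implicit, in that they consult stored examples. This too is necessary: writing an explanation down takes $\Omega(N^2)$ evaluations, even without exceptions.

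## 1 Introduction

Suppose that we hold records of many shipments and want to know why parcels arrive late. An answer such as "there was a storm and the parcel went by air, or the address was rural and it was a holiday" is useful if it applies reasonably often, and if parcels are nearly always late when it does. Juba (2016) formalized *abduction* as the search for such conditions. Given random examples and a query $c$, we seek an $h$ for which the *plausibility* $\Pr[h]$ is large and $\Pr[c\mid h]$ is close to 1. He showed that the elimination algorithm (Valiant 1984) finds $k$-DNF explanations.

Some parcels get through the storm on time, so we must tolerate *exceptions*, meaning examples on which the best explanation holds and the query fails. Let $N$ be the number of terms, and suppose that we want constant plausibility and a small constant error. Juba's algorithm then tolerates exceptions at a rate of about $1/N$. Zhang, Mathew, and Juba (2017) raised this to about $N^{-1/2}$. The Partial Red-Blue Set Cover algorithm of Chlamtáč, Makarychev, and Vakilian (2023) raises it to about $N^{-1/3}$, which is also the exponent of Awasthi, Blum, and Sheffet (2010) for agnostic learning. We know of no better exponent in the published literature for polynomial time. More can be tolerated when the explanation has few terms (Juba, Li, and Miller 2018), or with superpolynomial time (Diakonikolas, Kane, and Ren 2025).

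All of these polynomial-time algorithms work from the table of every term's value on every example. Since $\Omega(N)$ examples are needed in general, this table has $\Omega(N^2)$ entries. For 3-DNFs over a hundred attributes, $N$ is about a million, so it is the square that makes the task expensive. For even $k$, the frequencies of all terms can be obtained as a matrix product, but the two factors already have $N^{3/2}$ entries.

We therefore ask: *can abduction be done in time nearly linear in the number of terms, and if so, with how many exceptions?* Following the learning to reason approach (Khardon and Roth 1997; Juba 2013), we allow the explanation to be represented by the examples themselves. We charge both for learning it and for evaluating it on a new example.

### Our Results

Our main result (Theorem 3) is an algorithm that tolerates exceptions at rate $\eta$ in time $N^{o(1)}(N+\eta^2N^2)$. The following table compares its two endpoints with earlier work, omitting logarithmic factors.

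| Algorithm | Exception rate | Time |
|---|---|---|
| Juba (2016) | $N^{-1}$ | at least $N^2$ |
| Zhang et al. (2017) | $N^{-1/2}$ | at least $N^2$ |
| Chlamtáč et al. (2023) | $N^{-1/3}$ | at least $N^2$ |
| Theorem 3 | $N^{-1/2}$ | $N^{1+o(1)}$ |
| Theorem 3 | $N^{-1/3-o(1)}$ | $N^{4/3+o(1)}$ |

We prove two lower bounds, neither of which uses a complexity assumption. Explicit explanations, such as those found by the first three algorithms, require $\Omega(N^2)$ evaluations of terms (Theorem 7). Implicit ones require $\Omega(\eta N^{3/2})$ (Theorem 8). So time $N^{1+o(1)}$ is achievable exactly when $\eta\le N^{-1/2+o(1)}$. Above this threshold our bounds do not match. For $k\geq2$, these lower bounds apply only to algorithms that work for an arbitrary list of $N$ terms, as all those in the table do.

Several of our ingredients come from earlier work. Giving up on negative examples that satisfy many terms is due to Carr et al. (2000) and Peleg (2007). Grouping terms by frequency, and using one exception to recognize others, appear in Chlamtáč et al. (2023); the latter idea is also in Awasthi et al. (2010). We analyze it by dependent random choice (see Fox and Sudakov 2011). Covering by sampling at increasing rates is familiar from parallel set cover (Berger, Rompel, and Shor 1994).

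Computing only the requested part of a solution is the method of local computation algorithms (Nguyen and Onak 2008; Rubinfeld et al. 2011), which Grunau et al. (2020) applied to set cover. Our bounds on average cost are in the spirit of Yoshida, Yamamoto, and Ito (2009) and Behnezhad (2021). The closest learning result we know is that of Clarkson, Hazan, and Woodruff (2012), who train linear classifiers while reading a small part of the data. Their time depends on the inverse square of the margin, which for disjunctions can be polynomially large.

## 2 Implicit Abduction for $k$-DNF Explanations

Let $T_1,\ldots,T_N$ be Boolean predicates, which we call *terms*. For $k$-DNFs, these are the conjunctions of at most $k$ literals over the attributes allowed in explanations. Examples are drawn independently from an unknown distribution $D$. An example is *negative* if it falsifies the query $c$, and *positive* otherwise. For an event $A$ we write
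$$Q(A)=\Pr[A\wedge\neg c].$$

**Definition 1 (Implicit abduction)** *In the $(\eta,\gamma)$-abduction task, we are promised that some $h^*=\bigvee_{j\in S}T_j$ has $Q(h^*)\le\eta$. We must produce a deterministic program $h$ such that, for any such $h^*$, with probability at least $9/10$,*

1. *$Q(h)\le\gamma$, and*
2. *$\Pr[h]\ge\Pr[h^*]-\gamma$.*

*The program sees its input only through the values of the terms, and it may consult stored examples. The* cost *is the time to produce $h$ plus the worst-case time to evaluate it once.*

### Remarks on the Definition

If $\Pr[h^*]\ge\mu$, then taking $\gamma=\epsilon\mu/2$ gives $\Pr[h]\ge(1-\epsilon)\mu$ and $\Pr[c\mid h]\ge1-\epsilon$. This is the improper version of Juba's task. A solution also satisfies
$$\Pr[h\ne c]=\Pr[c]-\Pr[h]+2Q(h)\le\Pr[h^*\ne c]+3\gamma.\tag{1}$$
In particular, it PAC-learns $h^*$ when $c=h^*$. Since $k$-DNFs have VC dimension $\Omega(N)$ for fixed $k$, we need $\Omega(N)$ examples when $\gamma\le1/20$ (Blumer et al. 1989). The confidence can be raised as usual, by repeating with $\gamma/3$ and comparing the results on fresh examples.

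We charge unit time for drawing an example, for reading its label $c(x)$, and for a *probe*, which evaluates one term on one example. If examples must be copied in full, this adds $O(n)$ time for each of the $N^{1+o(1)}$ examples that our main algorithm draws.

### Elimination on Demand

The case without exceptions shows where the savings come from. A rare term takes long to refute, but we are rarely asked about it.

```
Learning: store a list of m = ⌈10N/γ⌉ examples.

Evaluating h(x):
  for each j with T_j(x) = 1 do
    scan the list from its start until a negative
    example satisfying T_j is found.
  Stop after m scanning steps in total.
  return 0 if every scan succeeded, and 1 otherwise.
```
Algorithm 1: Elimination on demand

**Theorem 2** *Algorithm 1 solves $(0,\gamma)$-abduction at cost $O(N/\gamma)$. Moreover, $h(x)=1$ whenever $h^*(x)=1$.*

**Proof:** No scan for a term of $h^*$ succeeds, which gives the second claim and condition 2. Now imagine an infinite list and no cutoff. The scan for $T_j$ takes $1/Q(T_j)$ steps in expectation, and a random $x$ is negative and starts this scan with probability $Q(T_j)$. So the expected number of steps spent on negative inputs is at most $N$. By Markov's inequality, $\mathbb E[Q(h)]\le N/m\le\gamma/10$. A second application gives condition 1. ■

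## 3 Exception-Tolerant Abduction

We take $N$ to be sufficiently large. We call a quantity *mild* if it is at most $\exp(O(\sqrt{\log N}\log\log N))$. Mild quantities are $N^{o(1)}$, and a product of a constant number of them is mild.

**Theorem 3** *There is a mild $Z_*$ such that, for all $\gamma\ge2^{-\sqrt{\log N}}$ and $\eta\le N^{-1/3}/Z_*$, the $(\eta,\gamma)$-abduction task can be solved using $Z_*N$ examples at cost $Z_*(N+\eta^2N^2)$.*

The algorithm has three steps. It first accepts the examples that can safely be accepted, and splits the rest of the table into regular pieces. Next, in each piece it qualifies every term, by excluding examples that resemble one of that term's counterexamples. Finally, it repeats the first step on the qualified terms.

We will bound the expectation of
$$\mathrm{err}(h)=Q(h)+\Pr[h^*\wedge\neg h].$$
Until the end of the proof, we assume that $D$ is supported on at most $N^{10}$ points, and consider only those points. We put $\Delta=2^{\sqrt{\log N}}$ and $K=\lceil C_0\log N\rceil$ for a large constant $C_0$.

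### Graphs That Are Evaluated on Demand

A *graph* $H$ is a set of pairs $(j,x)$ with $T_j(x)=1$, together with a procedure that decides membership. We call $j$ a *column*, $x$ a *row*, and $(j,x)$ an *edge*. We write
$$H_j=\{x:(j,x)\in H\},\qquad H^x=\{j:(j,x)\in H\}.$$
If the procedure takes time $t_H(j,x)\ge1$, the *load* of $H$ under a distribution $M$ is
$$\Gamma_M(H)=\sum_{j=1}^N\mathbb E_{x\sim M}[t_H(j,x)].$$
We write $\Gamma$ for $\Gamma_D$. The *full graph*, which contains every pair with $T_j(x)=1$, has load $O(N)$.

We build new graphs by two operations, each using fresh randomness.

*Selecting columns.* Store a list of examples drawn from $M$. The *scan* of column $j$ tests $(j,y)\in H$ for successive $y$ in the list, until it has found $K$ edges or the list ends. Keep the columns whose scans have a prescribed outcome, determined by the length of the scan and the number of edges of each label that it found.

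*Deleting rows at rate $\sigma$.* Give the columns independent uniform priorities in $[0,1]$, and *mark* those with priority at most $\sigma$. Delete every row that has an edge to a marked column.

**Lemma 4** *In expectation, selecting columns multiplies $\Gamma_M$ by $O(K)$, and deleting rows multiplies it by $O(1)$.*

**Proof:** In both cases the new procedure first tests whether $(j,x)\in H$, and continues only if so.

To select columns, it then performs the scan of $j$. This happens with probability $M(H_j)$. The scan has expected length at most $K/M(H_j)$, so by Wald's identity its expected time is $O(K/M(H_j))\cdot\mathbb E_{y\sim M}[t_H(j,y)]$. Multiplying and summing over $j$ gives the first claim.

To delete rows, it tests $(i,x)\in H$ for the marked $i$ in order of priority, and stops at the first edge. Let $d=|H^x|$. A column $i$ is tested only if no other member of $H^x$ precedes it, which has probability at most $1/d$. Exactly $d$ columns $j$ start this search, so together they take expected time $O(\sum_i t_H(i,x))$. Averaging over $x$ gives the second claim. ■

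We can therefore compose $O(\sqrt{\log N})$ operations at the price of a mild factor.

### Decomposing a Graph

Given $\beta\le1$ with $1/\beta$ mild, put
$$B=(2\log N+3)^{\sqrt{\log N}+2},\qquad Z=\frac{2BK\Delta}{\beta},\qquad m=\left\lceil\frac{2KZN}{\beta}\right\rceil.$$
Then $B$ and $Z$ are mild, and $m\le N^2$. Let $M$ be the distribution that draws $x$ from $D$ and, if $x$ is positive, replaces it with probability $1-1/Z$ by a blank row that has no edges. For a set $A$ of nonblank rows,
$$M(A)=Q(A)+\Pr[A\wedge c]/Z.$$

Algorithm 2 defines a predicate $g$, which is true on the rows that are ever *accepted*, and a list of graphs called *pieces*. It begins with Split$(H,N)$. The second argument is intended as a bound on the degrees of the rows.

```
Split(H, W):
  Scan each column along a fresh list of m examples from M.
    If fewer than K edges are found, discard the column.
    Else if at least half of them are positive,
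      put the column in the class "good".
    Else put it in class q, the least power of two that is
      at least 2K/t, where t is the length of the scan.
  for each class, with H' the restriction of H to its columns, do
    if the class is a number q and W ≤ ZNq then
      output H' as a piece of scale q.
    else
      delete rows of H' at rate σ = min(1, KΔ/W), obtaining H''.
      Accept the deleted rows.
      if σ < 1 then Split(H'', W/Δ).
```
Algorithm 2: Decomposition

The learner does not carry out these scans. We allow classes to be empty, so the recursion tree does not depend on the data. The learner only stores the lists and the sorted priorities, and everything else is evaluated on demand.

**Lemma 5** *Algorithm 2 is set up in time mild times $N$, and defines at most $B$ pieces. We have $\mathbb E[Q(g)]\le2\beta$. The expected load of each piece, and the expected time to evaluate $g$ on $x\sim D$, are at most mild times $\Gamma(H)$. Moreover, except with probability $1/N$:*

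1. *Each piece has the form $G=H\cap(C\times X)$, and the column sets $C$ are disjoint.*
2. *If $G$ has scale $q$, then for every $j\in C$ and every row $x$,*
$$Q(G_j)\ge q/24,\qquad\Pr[G_j]\le Zq,\qquad|G^x|\le ZNq.$$
3. *Outside a set of rows of probability at most $\beta$, every edge $(j,x)$ of $H$ either lies in a piece or has $g(x)=1$.*

**Proof:** The scales lie between $2K/m$ and 2, so each call has at most $2\log N+3$ classes. The recursion has depth at most $\sqrt{\log N}$. There are thus at most $B$ classes in all, which gives the setup time.

By Lemma 4, every graph in the recursion has expected load under $M$ at most mild times $\Gamma_M(H)$. For any graph, $\Gamma_M=O(\Gamma)$ and $\Gamma\le Z\Gamma_M$, so the same holds under $D$. We evaluate $g(x)$ by testing $(i,x)\in H'$ for every class graph $H'$ and each of its marked columns $i$. The expected time is bounded by a constant times the sum of their loads.

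*Accuracy of the scans.* Consider a column $j$ of the current graph $H$ in some call, and let $a=M(H_j)$. If $a=0$, the column is discarded at no loss. Otherwise extend the list indefinitely, and let $t$ be the position of the $K$th edge. By the Chernoff and Hoeffding bounds, except with probability $e^{-\Omega(K)}$,
$$K/(2a)\le t\le2K/a,$$
and the fraction of negatives among these $K$ edges is within $1/6$ of $Q(H_j)/a$. In that case:

- A discarded column has $a\le2K/m$, and so $\Pr[H_j]\le Za\le\beta/N$.
- A good column has $Q(H_j)\le2a/3$, and so $Q(H_j)\le2\Pr[H_j\wedge c]/Z$.
- A column of class $q$ has $q/8\le a\le q$ and $Q(H_j)\ge a/3$.

*Degrees of the rows.* When $\sigma<1$, a row with more than $W/\Delta$ edges in $H'$ escapes deletion with probability at most $e^{-K}$. We take a union bound over all classes, columns and rows. For large $C_0$, except with probability $1/N$, all scans are accurate and $W$ bounds the row degrees in every call.

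*The three properties.* Each column follows a single path in the recursion, and we only remove whole columns and whole rows. This gives property 1. Property 2 follows from the bounds for class $q$ and the test $W\le ZNq$. For property 3, follow an edge $(j,x)$ along the path of $j$. It persists until $x$ is accepted, $j$ is discarded, or it reaches a piece; when $\sigma=1$, every row with an edge is accepted. The rows of the discarded columns have total probability at most $N\cdot\beta/N$.

*The error of $g$.* Consider one deletion step, and condition on a history in which nothing has yet failed. The expected $Q$-measure of the rows it accepts is at most $\sigma\sum_jQ(H'_j)$. For the good class, $\sum_j\Pr[H'_j]\le W$, so this is at most $2\sigma W/Z\le2K\Delta/Z$. For class $q$ we have $W>ZNq$, so it is at most $\sigma Nq\le K\Delta/Z$. Therefore
$$\mathbb E[Q(g)]\le2BK\Delta/Z+1/N\le2\beta.\qquad■$$

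For a graph $G$, let $U(G)=\bigcup_{j\in S}G_j$ be the part of $h^*$ that remains in it. If $G$ is a piece of scale $q$, then
$$\Pr[U(G)]\le24Z\sum_{j\in S}Q(G_j)\le24Z^2\eta Nq.\tag{2}$$
The first inequality is from property 2. The second holds because every row counted in the sum is an exception, and is counted at most $ZNq$ times.

If $G$ has a column in $S$, then $q\le24\eta$, and the bound (2) is mild times $N\eta^2$. So $g$ alone solves the task when $\eta$ is slightly below $N^{-1/2}$. For larger $\eta$, we must recover what remains in the pieces.

### Qualifying a Term by a Counterexample

A term of $h^*$ lands in a piece because it shares exceptions with many other terms of $h^*$. Two such exceptions then tend to have many terms in common. This lets us use one of them to screen out the others.

Let $G$ be a piece of the *full* graph, of scale $q$, and let $\rho<1$. Store a fresh list of $\lceil24K/q\rceil$ examples from $D$. Let $y_j$ be the first negative example in the list that belongs to $G_j$. Also store a set $F$ that contains each column independently with probability $\rho$. The *qualified graph* $\widehat G$ keeps an edge $(j,x)$ of $G$ if $y_j$ exists and
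$$\text{no }i\in F\text{ has both }(i,x)\in G\text{ and }T_i(y_j)=1.$$

**Lemma 6** *Suppose that $G$ has properties 1 and 2 of Lemma 5. Then*

1. $\mathbb E\sum_{j\in S}Q(\widehat G_j)\le24\eta^2/(\rho q)$,
2. $\mathbb E\Pr[U(G)\setminus U(\widehat G)]\le24\rho Z^2\eta Nq+e^{-K}$, *and*
3. $\mathbb E\,\Gamma(\widehat G)=O(Z+\rho ZNq)\,\Gamma(G)$.

**Proof:** For $j\in C$ we have $Q(G_j)\ge q/24$. So $y_j$ is missing with probability at most $e^{-K}$, and it equals a given $y\in G_j$ with probability at most $24Q(y)/q$. By property 1, if $y\in G_j$ and $i\in C$, then $T_i(y)=1$ exactly when $(i,y)\in G$. Thus, when $y_j=y$, the edge $(j,x)$ is kept exactly when $F$ misses $G^x\cap G^y$.

For the first claim, write $u(x,y)=|G^x\cap G^y|$. Then
$$\mathbb E\sum_{j\in S}Q(\widehat G_j)\le\frac{24}{q}\sum_{j\in S}\ \sum_{x,y\in G_j}Q(x)Q(y)(1-\rho)^{u(x,y)}.$$
A pair $(x,y)$ contributes only if both are exceptions, and it contributes for at most $u(x,y)$ values of $j$. Since $u(1-\rho)^u\le1/\rho$ for all $u\geq0$, the right side is at most $24\eta^2/(\rho q)$.

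For the second claim, let $b_i=Q(G_i\wedge h^*)$. The bound on row degrees gives $\sum_ib_i\le\eta ZNq$. For each $x\in U(G)$, fix some $j\in S\cap G^x$. As $y_j$ is an exception, it lies in $G_i$ with probability at most $24b_i/q$. So the edge $(j,x)$ is removed with probability at most
$$e^{-K}+\frac{24\rho}{q}\sum_{i\in G^x}b_i.$$
Averaging over $x\sim D$, and using $\Pr[G_i]\le Zq$, gives at most $e^{-K}+24\rho Z\sum_ib_i$, as needed.

For the third claim, we again continue only if $(j,x)\in G$. Finding $y_j$ takes at most $24/q$ tests in column $j$ in expectation, and is needed with probability at most $Zq$. By Wald's identity, this contributes $O(Z)\Gamma(G)$ to the load. Going through $F$ takes expected time $O(\rho\sum_it_G(i,x))$, and is needed for at most $ZNq$ columns $j$ in each row $x$. This contributes $O(\rho ZNq)\Gamma(G)$. ■

**Proof of Theorem 3:** We may assume $\eta\ge N^{-1/2}$, since raising $\eta$ to this value changes the claimed cost by at most a factor of two. Put $\beta=\gamma/200$. Let $Z$ and $Z'$ be the parameters of Lemma 5 for $\beta$ and $\beta/B$ respectively, and put
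$$\Lambda=576BZ'/\beta,\qquad\xi=24\Lambda Z^2N\eta^3.$$
All of $B,Z,Z',\Lambda$ are mild. So for a suitable mild $Z_*$, the hypothesis on $\eta$ gives $B\xi\le\beta$.

*The algorithm.* Decompose the full graph with parameter $\beta$, obtaining $g$ and the pieces. For each piece $G$, of scale $q$, put $\rho=\Lambda\eta^2/q$. If $\rho\ge1$, skip the piece. Otherwise form $\widehat G$ and decompose it with parameter $\beta/B$, obtaining a predicate $g_G$. Let
$$h=g\vee\bigvee_Gg_G.$$
Except with probability $(B+1)/N$, every decomposition has the three properties of Lemma 5. We call this event *success*.

*Validity.* By Lemma 5, $\mathbb E[Q(h)]\le2\beta+B\cdot2\beta/B=4\beta$.

*Plausibility.* Suppose that success occurs, $h^*(x)=1$, and $h(x)=0$. Outside a set of probability $\beta$, such an $x$ lies in $U(G)$ for some piece $G$ of the full graph. If $G$ was skipped, then $q\le\Lambda\eta^2$, and (2) gives $\Pr[U(G)]\le\xi$. Otherwise, $x$ lies in one of three sets:

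- The set $U(G)\setminus U(\widehat G)$. By Lemma 6, its expected probability is at most $\xi+e^{-K}$.
- The rows excluded by property 3 in the decomposition of $\widehat G$. These have probability at most $\beta/B$.
- The union of the sets $U(H)$ over the pieces $H$ of $\widehat G$. These pieces have disjoint columns, so by the first inequality of (2), the union has probability at most $24Z'\sum_{j\in S}Q(\widehat G_j)$. By Lemma 6, the expectation of this is at most $576Z'/\Lambda=\beta/B$.

Summing over the pieces $G$,
$$\mathbb E\Pr[h^*\wedge\neg h]\le3\beta+B\xi+Be^{-K}+(B+1)/N\le5\beta.$$

*Cost.* Every scale $q$ of the first decomposition is at least $2K/m$, so each list used for qualification has length $O(m)$. The number of examples and the setup time are therefore mild times $N$. Since $\rho Nq=\Lambda N\eta^2$, Lemmas 5 and 6 show that the expected time to evaluate $h$ on a random $x$, counted only on success, is at most some $\tau$ that is mild times $N+\eta^2N^2$.

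We cut off every evaluation after $\tau/\beta$ steps and return 0. This bounds the worst-case time, and adds at most $\beta$ to the expected error. Now $\mathbb E[\mathrm{err}(h)]\le10\beta$.

*Removing the assumption on the support.* The quantity $\mathbb E[\mathrm{err}(h)]$ is the probability of an event determined by our coins, one test example, and fewer than $N^2$ stored examples. For an arbitrary $D$, imagine drawing a pool of $N^{10}$ examples, and then drawing these examples uniformly from the pool. They are independent draws from $D$ unless an index repeats, which has probability at most $N^{-6}$. By Chebyshev's inequality, the exception rate in the pool exceeds $2\eta$ with probability at most $1/N$.

So if we run the algorithm with $2\eta$ in place of $\eta$, adjusting $Z_*$, then $\mathbb E[\mathrm{err}(h)]\le11\beta\le\gamma/10$ for every $D$. By Markov's inequality, $\mathrm{err}(h)\le\gamma$ with probability at least $9/10$. This implies both conditions of Definition 1. ■

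## 4 Explicit Explanations and Frequent Exceptions Require More Time

In this section the terms are $N$ separate attributes, so a probe reads one bit of an example. As in Juba's hardness proof, the query is one more attribute, which explanations may not use. Our bounds therefore hold for every algorithm when $k=1$, and for every algorithm that handles arbitrary terms by probing them. They hold even if examples, labels and all other computation are free.

We call $h$ *explicit* if its evaluation makes no probes to stored examples. Any formula is explicit.

**Theorem 7** *Solving $(0,1/20)$-abduction with an explicit $h$ requires $\Omega(N^2)$ probes.*

**Proof:** Arrange the attributes in $\ell=\lfloor N/2\rfloor$ pairs, and let $S$ contain one uniformly chosen member of each pair. An example sets one uniformly chosen paired attribute to 1 and the rest to 0, and $c=h^*$. Its pair and its label are then independent of each other and of $S$.

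We strengthen a probe so that it tells whether the example's 1 lies in the probed pair and, if so, which member of that pair is in $S$. Call the latter case a *hit*. Suppose that the learner makes $R\le\ell^2/100$ probes, none of them redundant. Each of the first $\ell/2$ probes to an example is a hit with conditional probability at most $2/\ell$. At most $2R/\ell$ examples receive more probes than this. So the expected number of hits is at most $4R/\ell\le\ell/25$.

On a pair with no hit, $S$ is still uniform given everything that determines $h$. Hence $\mathbb E\Pr[h\ne c]\ge\frac12\cdot\frac{24}{25}$. But by (1), a correct algorithm has $\mathbb E\Pr[h\ne c]\le\frac3{20}+\frac1{10}$, a contradiction. ■

**Theorem 8** *For $2/\sqrt N\le\eta\le1/2$, solving $(\eta,1/20)$-abduction requires $\Omega(\eta N^{3/2})$ probes, counting those made in learning $h$ and in evaluating it once.*

The proof compares two random matrices with $N$ columns and any number of rows. Put $p=1/(\eta N)$. In the *plain* matrix, the entries are independently 1 with probability $p$. In the *planted* matrix, each row and each column independently has type 1 with probability $\eta$, and type 0 otherwise. Given the types, the entries are independently 1 with probability $pw$, where
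$$w=\begin{cases}1/\eta&\text{if the row and column both have type 1,}\\1/(1-\eta)&\text{if both have type 0,}\\0&\text{otherwise.}\end{cases}$$
Note that $pw\le1/(\eta^2N)\le1/4$.

As in the lower bounds of Goldreich and Ron (2002), the difficulty for an algorithm is that it must explore a large connected set in order to notice anything. Here it must explore about $1/\eta$ such sets before one of them has type 1.

**Lemma 9** *For $\kappa\le1$, an adaptive algorithm that makes at most $R=\kappa\eta N^{3/2}$ probes distinguishes the two matrices with advantage at most $9\sqrt\kappa$.*

**Proof:** We may assume that the algorithm is deterministic and never repeats a probe. Fix a transcript in which it sees $t$ ones, and let $L$ be the ratio of its planted probability to its plain probability. Then
$$L=\mathbb E_{\text{types}}\left[\prod_{\text{ones}}w\prod_{\text{zeros}}\frac{1-pw}{1-p}\right].$$

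View the ones as edges of a graph on the probed rows and columns. Only assignments of types that are constant on each component contribute to $L$. Consider a component with $v$ vertices and $e\ge v-1$ edges. The probability that it has type 1, multiplied by the factors $w$ of its edges, is $\eta^{v-e}\ge\eta$. For type 0 the corresponding quantity is $(1-\eta)^{v-e}\ge1-\eta$.

Put $r=\eta\sqrt N\ge2$. Call a component *large* if it has more than $r$ edges, and *small* otherwise. There are at most $t/r$ large components. Let $\mathbb E'$ denote the expectation when all large components have type 0 and each small one independently has type 1 with probability $\eta$. Dropping the other assignments,
$$L\ge(1-\eta)^{t/r}\,\mathbb E'\prod_{\text{zeros}}\frac{1-pw}{1-p}.$$
We apply Jensen's inequality, together with $-z-z^2\le\ln(1-z)\le-z$ for $0\le z\le1/2$, to obtain
$$\ln L\ge-\frac{2\eta t}{r}+\sum_{\text{zeros}}\left(p\,(1-\mathbb E'w)-p^2\,\mathbb E'w^2\right).$$

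There are three kinds of zeros.

- *The row and column lie in different components, not both large.* Then $\mathbb E'w=1$ and $\mathbb E'w^2\le2$, so the summand is at least $-2p^2$.
- *They lie in the same small component.* Then $\mathbb E'w=2$, and since $pw\le1/4$, the summand is at least $-2p$. A component with $e$ edges contains at most $e^2$ row-column pairs, so there are at most $rt$ such zeros.
- *Both lie in large components.* Then $w=1/(1-\eta)$, and the summand is at least $-2p\eta-4p^2$. There are at most $t^2$ such zeros.

Adding these up,
$$\ln L\ge-\frac{2\eta t}{r}-2prt-2p\eta t^2-4Rp^2=-\frac{4t}{\sqrt N}-\frac{2t^2}{N}-\frac{4\kappa}{r}.$$

In the plain matrix, $\mathbb E[t]\le Rp=\kappa\sqrt N$. So $t\le\sqrt{\kappa N}$ except with probability $\sqrt\kappa$, and in that case $\ln L\ge-8\sqrt\kappa$. The total variation distance between the transcripts is $\mathbb E_{\text{plain}}\max(0,1-L)\le9\sqrt\kappa$. ■

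**Proof of Theorem 8:** Choose the types of the columns at random, and let $S$ be the set of columns of type 1. The label of an example is a fair coin. A negative example is a fresh row of the planted matrix, and a positive example is a fresh row of the plain matrix.

Rows of type 0 vanish on $S$, so $Q(h^*)\le\eta$ for every choice of $S$. With probability at least $0.99$ we have $|S|\ge0.9\eta N$, and then
$$\Pr[h^*]\ge\tfrac12(1-e^{-0.9})\ge0.29.$$
If the algorithm also succeeds, then $\Pr[h\mid\neg c]\le0.1$ and $\Pr[h\mid c]\ge2(0.29-0.1)=0.38$.

Let $a_b$ be the overall probability that $h$ accepts a fresh example with label $b$. We conclude that
$$a_1-a_0\ge0.89\cdot0.28-0.11>0.13.$$

Now suppose that learning and one evaluation together use at most $\kappa\eta N^{3/2}$ probes. By Lemma 9, replacing all negative examples by plain rows changes each $a_b$ by at most $9\sqrt\kappa$, since the labels and positive examples can be simulated with private coins. After this replacement the two experiments are identical. Thus $18\sqrt\kappa>0.13$, and $\kappa$ is bounded below by a constant. ■

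**Corollary 10** *For every constant $\gamma\le1/20$ and $\eta\le1/2$, the $(\eta,\gamma)$-abduction task over $N$ arbitrary terms can be solved at cost $N^{1+o(1)}$ if and only if $\eta\le N^{-1/2+o(1)}$.*

## 5 Applications and Further Questions

### Agnostic Learning

Let $\mathrm{opt}$ be the least error of a $k$-DNF as a predictor of $c$.

**Corollary 11** *For constants $k$, $\gamma>0$ and $a\in[1/3,1/2]$, a hypothesis with error at most $n^{ak+o(1)}\,\mathrm{opt}+3\gamma$ can be learned (with probability $9/10$) and evaluated in time $n^{(2-2a)k+o(1)}$.*

**Proof:** Apply Theorem 3 with $\eta=N^{-a}/Z_*$. If $\mathrm{opt}\le\eta$, the best $k$-DNF satisfies the promise, and (1) bounds the error by $\mathrm{opt}+3\gamma$. Otherwise $\mathrm{opt}/\eta>1$, and the bound is trivial. ■

In particular, the approximation exponent of Awasthi et al. (2010) is attained in time $n^{4k/3+o(1)}$.

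### Selection of Preconditions

Juba (2016) also asked for a precondition that supports $c$ and holds of a given scene $x^*$. The program of Theorem 2 is true wherever any exceptionless $k$-DNF is true. It is thus an implicit precondition for every scene that has such a precondition, with no loss of plausibility. An agent that reasons about one scene at a time can consult it in time $O(N/\gamma)$, and need never pay the quadratic cost of Theorem 7.

### Open Problems

For $\eta$ between $N^{-1/2}$ and $N^{-1/3}$, we have not determined the exact cost. Up to mild factors it lies between $\eta N^{3/2}$ and $\eta^2N^2$, which at the upper end of the range is between $N^{7/6}$ and $N^{4/3}$. We also do not know whether the mild factors can be made polylogarithmic. Finally, when $k\ge2$, the values of the $N$ terms are determined by only $n$ bits. An algorithm that exploits this is not covered by our lower bounds, and might tolerate more exceptions in nearly linear time.
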